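# The Value Function in One Regime Determines a Generic Linear-Quadratic Problem with Regime Switching and Uncontrolled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stabilizable homogeneous linear-quadratic problems with regime switching, positive definite cost, positive transition rates and no control in the diffusion. Their infinite-horizon limit does not determine the Markov chain. We show that, generically, the approach to this limit does. For data outside a proper algebraic set, the value function in a single regime, known on any interval of horizons, determines the whole coupled Riccati system among problems with the same dimensions and no more regimes. Uniqueness holds up to relabeling the other regimes and rescaling each by a positive number, and both ambiguities are unavoidable. The state and control dimensions are arbitrary. For generic data, if only the generator is unknown, it is determined exactly.

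**Keywords.** Regime switching, linear-quadratic, turnpike property, inverse problem, Riccati equation, logarithmic singularity.

**AMS 2020 Mathematics Subject Classification.** 49N10, 49N45, 93B30, 93E20.

## 1. Introduction

Fix a probability space carrying a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ on $\mathcal M=\{1,\dots,m_0\}$, with generator $(\lambda_{ij})$. The state $X\in\mathbb R^n$ and the adapted control $u\in\mathbb R^m$ satisfy
$$dX=[A(\alpha)X+B(\alpha)u]\,ds+C(\alpha)X\,dW,\qquad X(0)=x,\quad\alpha(0)=i.\tag{1.1}$$
Let $V_T(x,i)$ be the infimum, over square integrable controls, of
$$\frac12\,\mathbb E\int_0^T\Big(\langle Q(\alpha)X,X\rangle+2\langle S(\alpha)X,u\rangle+\langle R(\alpha)u,u\rangle\Big)ds.$$
By a *problem* we always mean a set of data satisfying the following.

**(A1)** $\lambda_{ij}>0$ for $i\ne j$.

**(A2)** Some feedback $u=\Theta(\alpha)X$ makes (1.1) mean-square stable.

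**(A3)** $R(i)>0$ and $Q(i)-S(i)^\top R(i)^{-1}S(i)>0$ for all $i$.

This is the setting of Mei–Wang–Yong [13], without their control term $D(\alpha)u$ in the diffusion. For $C=0$ it is the classical jump linear-quadratic (LQ) problem. By [13, Section 2.1 and Lemma 4.1], $V_T(x,i)=\frac12\langle\bar P_i(T)x,x\rangle$, where $\bar P$ solves coupled Riccati equations, and
$$0\le\Pi_i-\bar P_i(T)\le Ke^{-\delta T}I\tag{1.2}$$
for some $K,\delta>0$. Here $\Pi$ solves the algebraic Riccati equation and yields a stabilizing feedback. The turnpike property of the optimal pairs follows from (1.2).

The limit $\Pi$ says little about the chain: any small change of the generator can be offset by a change of $Q$ (Example 4.4). We ask whether the missing information is contained in the error term of (1.2).

**Problem (IP).** Suppose that $y(T)=\bar P_1(T)$ is known for $T$ in some interval. Does this determine the number of regimes, the generator and the coefficients?

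We call regime 1 *observed* and the others *hidden*. The controller sees all regimes. If $B(1),R(1),S(1)$ are known and $B(1)$ has rank $n$, then $y$ can be read from the optimal feedback gain before the first switch occurs.

We answer Problem (IP) affirmatively for generic data, up to an explicit equivalence (Definition 2.1). Two *nondegenerate* problems with the same $y$ are equivalent (Theorem 4.1). Moreover, a problem outside a proper algebraic set is equivalent to every problem, degenerate or not, with the same $y$, the same $n,m$ and no more regimes (Theorem 4.2). The nonlinearity created by the control matters here: for $n=1$, $B=0$ and $m_0\ge2$, uniqueness always fails (Example 4.5).

Stochastic LQ turnpike theory goes back to Sun–Wang–Yong [16]. Regime switching was treated in [13, 14], and then for mean-field problems [12] and zero-sum games [10]. These works take the model as given. Inverse LQ control begins with Kalman [9]. Finite-horizon identifiability of the cost was studied in [11, 19, 3], and inverse control with Poisson jumps in [4]. The closest work we know is that of Yu–Ni [18], on joint identifiability in finite-horizon continuous-time problems with unknown dynamics. We know of no earlier result that recovers other regimes, or the rates between them, from the value function in one regime. The failure for $B=0$ is a version of the non-uniqueness of phase-type representations [15].

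Three ideas in the proof are borrowed. Comparing two models through a conjugacy of their flows is standard in structural identifiability [17]. Reading hidden structure from the singularities of an analytic output is in the spirit of Fefferman [5]. Series in $t$ and $\log t$ are the classical psi-series [7]. We combine them with a positivity argument, which excludes cancellation between hidden regimes, and with an analysis of the highest powers of $\log t$, which separates those regimes.

Section 2 introduces equivalence and nondegeneracy. Section 3 studies Riccati solutions with a pole in the observed regime. Section 4 contains the main results and three examples, and Section 5 lists what remains open.

## 2. General Considerations

### 2.1 The Riccati flow and equivalent problems

Let $\mathbb S$ be the space of $m_0$-tuples of real symmetric $n\times n$ matrices. Its dimension is $N=m_0n(n+1)/2$. Products and inequalities of tuples are componentwise, $\sum'$ denotes a sum over hidden regimes, and $K$ denotes a generic constant. Put
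$$A_i=(A-BR^{-1}S)(i),\qquad G_i=(BR^{-1}B^\top)(i),\qquad H_i=(Q-S^\top R^{-1}S)(i),$$
$$\mathcal A_iY=YA_i+A_i^\top Y+C(i)^\top YC(i)+\lambda_{ii}Y,\qquad(\mathcal LP)_i=\mathcal A_iP_i+\sum_{j\ne i}\lambda_{ij}P_j.$$
Then $\bar P$ is the solution of
$$\dot P=F(P):=\mathcal LP-PGP+H\tag{2.1}$$
with $\bar P(0)=0$. In particular $y$ is analytic, so its values on an interval determine it on $[0,\infty)$. Knowing $F$ is the same as knowing all $\mathcal A_i,G_i,H_i,\lambda_{ij}$.

Given $h_i>0$ with $h_1=1$, the substitution $P_i\mapsto h_iP_i$ preserves $y$ and acts on these data by
$$(\mathcal A_i,\ G_i,\ H_i,\ \lambda_{ij})\longmapsto(\mathcal A_i,\ G_i/h_i,\ h_iH_i,\ h_i\lambda_{ij}/h_j),\qquad i\ne j.\tag{2.2}$$
The new data again come from a problem: multiply $(Q,S,R)(i)$ by $h_i$, and add a multiple of $I$ to $A(i)$ to offset the change of $\lambda_{ii}$.

**Definition 2.1.** Two problems are *equivalent* if their vector fields $F$ coincide after a relabeling of the hidden regimes and a rescaling (2.2).

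Rescaling preserves, for instance, the product of the transition rates around any cycle. It is trivial once the traces of the $H_i$ are prescribed.

The linearization of $F$ at $\Pi$ is $\mathcal L_\infty Y=\mathcal LY-\Pi GY-YG\Pi$. Every linearization of $F$ propagates expected quadratic forms along a linear closed-loop system, so its semigroup preserves positive semidefiniteness. Since $\Pi$ is stabilizing, $\mathcal L_\infty$ is Hurwitz.

**Lemma 2.2.** *Every solution of (2.1) that is positive semidefinite at some time exists at all later times and converges to $\Pi$. Also, $\Pi$ is the only zero of $F$ with a Hurwitz linearization.*

*Proof.* If $P(0)\ge0$, then $P(t)$ is the value matrix with terminal weight $P(0)$. Hence it exists and $P(t)\ge\bar P(t)$. The difference $Y=P-\Pi$ solves
$$\dot Y=\mathcal L_\infty Y-YGY.\tag{2.3}$$
Thus $Y(t)\le e^{t\mathcal L_\infty}Y(0)\to0$, which proves the first claim. If $F(\Pi+Y)=0$, then $Y=-\int_0^\infty e^{t\mathcal L_\infty}(YGY)\,dt\le0$. If the linearization at $\Pi+Y$ is also Hurwitz, exchanging the two zeros gives $Y\ge0$. ∎

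### 2.2 Nondegenerate problems

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\mathcal L_\infty$, with multiplicity. We use two classical results on a holomorphic vector field at a zero with Hurwitz linearization [1, Chapter 5].

- By the Poincaré–Dulac theorem, every solution tending to that zero has an asymptotic expansion in the exponentials $e^{(k\cdot\mu)t}$, $k\in\mathbb Z_{\ge0}^N$, with coefficients polynomial in $t$.
- By Poincaré's theorem, if the $\mu_a$ are linearly independent over $\mathbb Q$, there is a local biholomorphism $\Psi$ at $0\in\mathbb C^N$ that linearizes the field. The solutions tending to the zero are then $\Psi(z_1e^{\mu_1t},\dots,z_Ne^{\mu_Nt})$, for large $t$.

In the second case, the coefficient of $e^{\mu_at}$ is $z_aY_a$, where $Y_a=\partial_a\Psi(0)$ is an eigenvector for $\mu_a$. Below, $G^+$ denotes the Moore–Penrose inverse.

**Definition 2.3.** A problem with $m_0\ge2$ is *nondegenerate* if the following hold.

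**(N1)** The numbers $\mu_1,\dots,\mu_N$ are linearly independent over $\mathbb Q$.

**(N2)** Each $e^{\mu_aT}$ has a nonzero coefficient in the expansion of $y(T)$. That is, $(Y_a)_1\ne0$, and $z_a\ne0$ for the solution $\bar P$.

**(N3)** All $G_i$ have the same rank $r\ge1$, and their kernels are pairwise different if $r<n$. The matrices $\lambda_{j1}G_jG_1^+$, $j\ne1$, have altogether $r(m_0-1)$ distinct nonzero eigenvalues.

Nondegeneracy is invariant under equivalence.

Fix $n,m\ge1$. Let $\mathscr P_{m_0}$ be either the class of all problems with these dimensions and $m_0$ regimes, or its subclass with $C=0$. Everything below holds for either choice. Since (A2) is equivalent to the solvability of a strict Lyapunov inequality [13, Section 2.1], $\mathscr P_{m_0}$ is an open semialgebraic subset of a Euclidean space.

**Proposition 2.4.** *For $m_0\ge2$, almost every problem in $\mathscr P_{m_0}$ is nondegenerate.*

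*Proof.* The rank and kernel conditions in (N3) hold almost everywhere, with $r=\min(m,n)$. The eigenvalue condition is the nonvanishing of a rational function. This function is not identically zero, as one sees by taking every $B(i)$ to be the rectangular identity matrix and the $R(i)$ diagonal.

For (N1) and (N2), replace the coordinates $(A,Q)$ by $(A^*,\Pi)$, where $A_i^*=A_i-G_i\Pi_i+\frac12\lambda_{ii}I$. The old coordinates are smooth functions of the new ones, with $Q$ given by $F(\Pi)=0$. The dimensions agree, so it suffices to show that the exceptional set is null in the new coordinates. In these,
$$(\mathcal L_\infty Y)_i=Y_iA_i^*+A_i^{*\top}Y_i+C(i)^\top Y_iC(i)+\sum_{j\ne i}\lambda_{ij}Y_j.$$
For $k\in\mathbb Z^N\setminus\{0\}$, the product $D_k$ of $\sum_ak_a\mu_{\pi(a)}$ over all permutations $\pi$ is a polynomial in $(\lambda,A^*,C)$. We show that it does not vanish identically on $\{C=0\}$.

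Take $\lambda_{ij}=\eta$ for $i\ne j$, and $A_i^{*\top}=g_i\operatorname{diag}(\theta_{i1},\dots,\theta_{in})g_i^{-1}$. In the basis of symmetrized products of columns of the $g_i$,
$$\mathcal L_\infty=\operatorname{diag}(\nu_a)+\eta J,\qquad\nu_a=\theta_{ip}+\theta_{iq}\quad\text{for }a=(i,p,q),\ p\le q.$$
If $a,b$ belong to the same regime, $J_{ab}=0$. If they belong to regimes $i\ne j$, then $J_{ab}$ is an entry of the symmetric square of $g_i^{-1}g_j$. Fix the $g_i$ so that all these entries are nonzero. Near $\eta=0$ and a point $\theta$ with distinct $\nu_a$, the eigenvalues are analytic and
$$\mu_a=\nu_a+\eta^2\sum_{b\ne a}\frac{J_{ab}J_{ba}}{\nu_a-\nu_b}+O(\eta^3).$$
If $D_k\equiv0$, then after reordering $\sum k_a\mu_a\equiv0$ in $(\eta,\theta)$. Hence
$$\sum_{\{a,b\}}(k_a-k_b)\frac{J_{ab}J_{ba}}{\nu_a-\nu_b}\equiv0,$$
where the sum is over pairs from different regimes. The denominators are pairwise nonproportional linear forms in $\theta$, so $k_a=k_b$ for all such pairs. Thus all $k_a$ are equal, and setting $\eta=0$ gives $k=0$, a contradiction. Therefore (N1) holds almost everywhere.

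The condition that all $(Y_a)_1\ne0$ is an observability rank condition, so one example suffices. In the family above it holds for small $\eta\ne0$. This is clear if $a$ belongs to regime 1. Otherwise, for $b$ in regime 1, the $b$-th coordinate of the eigenvector is $\eta J_{ba}/(\nu_a-\nu_b)+O(\eta^2)$.

Finally, fix all new coordinates except $\Pi$, with $\mathcal L_\infty$ Hurwitz and (N1) valid. Equation (2.3) does not involve $\Pi$, and $\bar P$ corresponds to $Y(0)=-\Pi$. Each $z_a$ is an analytic function of $Y(0)$ on the basin of attraction of $0$, which is open and connected, and $z_a\not\equiv0$. Its zero set is null, and Fubini's theorem completes the proof. ∎

Hats will denote the objects of a second problem.

**Proposition 2.5.** *Let a nondegenerate problem and a second problem satisfy $y=\hat y$. Then $\hat m_0\ge m_0$. If the second problem is also nondegenerate, then $\hat m_0=m_0$, and for each real solution $P$ of (2.1) tending to $\Pi$ there is a real solution $\hat P$ of the hatted equation with $\hat P_1=P_1$ for large $t$.*

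*Proof.* The exponents occurring in $y$ span a $\mathbb Q$-vector space of dimension $N$. Those occurring in $\hat y$ span one of dimension at most $\hat N$. Hence $\hat m_0\ge m_0$.

Suppose both problems are nondegenerate. The nonzero exponents of $y$ generate an additive semigroup whose indecomposable elements are exactly the $\mu_a$. So the two spectra coincide, and $\hat m_0=m_0$. By (N2), we can normalize $\Psi$ and $\hat\Psi$ so that both solutions starting at $0$ have $z=(1,\dots,1)$. Comparing coefficients in $y=\hat y$ gives $\Psi_1=\hat\Psi_1$.

Those two solutions are real. Hence $\Psi$ and $\hat\Psi$ both carry the same involution of $\mathbb C^N$ (conjugate the coordinates, and exchange those of conjugate eigenvalues) to complex conjugation. Thus $\hat P=\hat\Psi(\Psi^{-1}(P))$ is real and has the required properties. ∎

## 3. Characterization of Solutions with a Pole

Proposition 2.5 lets us compare two problems along any convergent solution. We shall use solutions that are singular at $t=0$.

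Call a matrix $\rho\ge0$ a *residue* if $\rho G_1\rho=\rho$. We need only the residues $G_1^+$ and $vv^\top$ with $v^\top G_1v=1$. A *$\rho$-solution* is a real solution of (2.1) on $(0,\infty)$ such that, as $t\downarrow0$,
$$P_1(t)=\rho/t+O(|\log t|),\qquad P_j(t)=O(|\log t|)\quad(j\ne1).$$

**Lemma 3.1.** *Let $\rho$ be a residue.*

*(i) There is a $\rho$-solution that tends to $\Pi$ as $t\to\infty$.*

*(ii) Every $\rho$-solution has an asymptotic expansion at $0$,*
$$P(t)\sim t^{-1}(\rho,0,\dots,0)+\sum_{k\ge0}t^kY^k(\ell),\qquad\ell=\log t,\tag{3.1}$$
*where $Y^k$ is a polynomial of degree at most $k+1$. This series solves (2.1) formally. For $j\ne1$, the coefficient of $\ell$ in $Y_j^0$ is $\lambda_{j1}\rho$.*

*Proof.* For $Y=P-t^{-1}(\rho,0,\dots,0)$, equation (2.1) becomes
$$\dot Y+t^{-1}\mathcal KY=t^{-1}b+F(Y),$$
where
$$\mathcal KY=(\rho G_1Y_1+Y_1G_1\rho,0,\dots,0),\qquad b=(\mathcal A_1\rho,\lambda_{21}\rho,\dots,\lambda_{m_01}\rho).$$
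Since $\rho G_1$ is idempotent, $\mathcal K$ is diagonalizable with eigenvalues in $\{0,1,2\}$. Write $b=b^0+\mathcal Kb^1$ with $\mathcal Kb^0=0$. By variation of constants, the solutions with $Y=O(|\log t|)$ are the solutions of this size of
$$Y(t)=c+b^0\log t+b^1+\int_0^t(s/t)^{\mathcal K}F(Y(s))\,ds,\qquad c\in\ker\mathcal K.\tag{3.2}$$
Indeed, the bound excludes the homogeneous solutions of orders $t^{-1}$ and $t^{-2}$.

(i) Let $c^*_1=(I-\rho G_1)(I-G_1\rho)$ and $c_j^*=I$ for $j\ne1$. Then $c^*\in\ker\mathcal K$ and $\rho+c_1^*>0$. Take $c=\beta c^*$ and $t_0=\beta^{-3}$, with $\beta$ large. Consider the continuous functions on $(0,t_0]$ within uniform distance $1$ of $c+b^0\log t+b^1$. On this set the integral in (3.2) is $O(\beta^{-1})$ and has Lipschitz constant $O(\beta^{-2})$. The contraction principle gives a solution, and
$$P_1(t_0)=\beta^3\rho+\beta c_1^*+O(\log\beta)>0,\qquad P_j(t_0)=\beta I+O(\log\beta)>0.$$
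Now apply Lemma 2.2.

(ii) We show by induction that $Y=\sum_{k<k_0}t^kY^k(\ell)+O(t^{k_0}|\ell|^{k_0+1})$. For $k_0=1$ this follows from (3.2), with $Y^0=c+b^0\ell+b^1$. Assume it for $k_0$. Since $F$ is quadratic, the coefficient of $t^k$ in $F(Y)$ has degree at most $k+2$ in $\ell$, and the remainder is $O(t^{k_0}|\ell|^{k_0+2})$. The integral in (3.2) raises each power of $t$ by one and does not raise degrees in $\ell$. This gives the claim for $k_0+1$. The series satisfies (3.2) formally, and hence (2.1). ∎

The next result identifies the observed regime. Its proof uses (A1) and the sign of the quadratic term.

**Proposition 3.2.** *Let two nondegenerate problems satisfy $y=\hat y$. Then $\hat H_1=H_1$, $\hat G_1=G_1$ and $\hat{\mathcal A}_1=\mathcal A_1$. For every residue $\rho$, the two problems have $\rho$-solutions $P,\hat P$ with*
$$\hat P_1=P_1,\qquad{\sum}'\hat\lambda_{1j}\hat P_j={\sum}'\lambda_{1j}P_j.\tag{3.3}$$

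*Proof.* First, $H_1=\dot y(0)=\hat H_1$. Take $P$ from Lemma 3.1(i), and take $\hat P$ from Proposition 2.5, defined on some $[t_1,\infty)$. Continue $\hat P$ backward within $(0,\infty)$. While it exists, $\hat P_1=P_1$ by analyticity. The equations for regime 1 then give
$${\sum}'\hat\lambda_{1j}\hat P_j=f:={\sum}'\lambda_{1j}P_j+(\mathcal A_1-\hat{\mathcal A}_1)P_1+P_1(\hat G_1-G_1)P_1.$$
For $t\le t_1$, set
$$\Gamma_j(t)=\int_t^{t_1}\hat P_j\hat G_j\hat P_j\,ds\ge0,\qquad\mathcal I(t)=1+\int_t^{t_1}|\hat P|\,ds.$$
Integrating the hatted equations for the hidden regimes yields
$$\hat P_j=\Gamma_j+O(\mathcal I),\qquad f={\sum}'\hat\lambda_{1j}\Gamma_j+O(\mathcal I).\tag{3.4}$$
All $\hat\lambda_{1j}$ are positive and all $\Gamma_j$ are positive semidefinite. Hence $|\Gamma_j|\le K(|f|+\mathcal I)$, and by Gronwall's inequality
$$|\hat P_j|\le K(|f|+\mathcal I)\quad(j\ne1),\qquad\mathcal I(t)\le K\Big(1+\int_t^{t_1}(|f|+|P_1|)\,ds\Big).\tag{3.5}$$
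Since $f$ is continuous on $(0,\infty)$, the solution $\hat P$ exists on this whole interval.

Take $\rho=vv^\top$. Then
$$f=t^{-2}\big(v^\top(\hat G_1-G_1)v\big)\rho+O(t^{-1}|\log t|),\qquad\mathcal I=O(t^{-1}).$$
By (3.4), the leading coefficient of $f$ is positive semidefinite. The admissible $v$ give a dense set of directions, so $\hat G_1\ge G_1$. Exchanging the two problems gives equality.

It follows that $f=t^{-1}(\mathcal A_1-\hat{\mathcal A}_1)\rho+O(|\log t|)$ and $\mathcal I=O(|\log t|)$. Now (3.4) gives $(\mathcal A_1-\hat{\mathcal A}_1)(vv^\top)\ge0$. Exchanging the problems again gives equality, and so $\hat{\mathcal A}_1=\mathcal A_1$.

For any residue we therefore have $f=\sum'\lambda_{1j}P_j=O(|\log t|)$. By (3.5), $\hat P$ is a $\rho$-solution, and (3.3) holds. ∎

To extract information from (3.3), give the monomial $t^k\ell^d$ the *weight* $k-d$. For a formal series $U$, let $[U]_\kappa(\tau)$ be its part of weight $\kappa$, with $t$ replaced by $\tau$ and $\ell$ by $1$. Weights add under multiplication. In $d/dt=\partial_t+t^{-1}\partial_\ell$, the first term lowers the weight by one and the second preserves it.

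All terms of (3.1) have weight at least $-1$. For hidden $j$, put $p_j=[P_j]_{-1}$. The part of weight $-2$ of the $j$-th equation is $p_j'=-p_jG_jp_j$, and $p_j(0)=\lambda_{j1}\rho$. Thus
$$p_j(\tau)=\lambda_{j1}\rho\,(I+\tau\lambda_{j1}G_j\rho)^{-1}.\tag{3.6}$$
The poles of these rational functions will separate the hidden regimes.

## 4. Main Results

**Theorem 4.1.** *Consider two nondegenerate problems with the same state dimension. If $y=\hat y$ on an interval of positive length, then the problems are equivalent.*

*Proof.* By Proposition 2.5, $\hat m_0=m_0$. For each residue $\rho$, we identify the solutions $P,\hat P$ of Proposition 3.2 with their formal series. The indices $i,j$ range over hidden regimes. We argue in four steps.

*Step 1. The matrices $G_j$ and the rates to and from regime 1.*

By (N3), the matrices $\lambda_{j1}G_j$ are nonzero and distinct, and so are the $\hat\lambda_{j1}\hat G_j$. Call $v$ *regular* if $v^\top G_1v=1$ and $v^\top Mv\ne0$ for each nonzero $M$ among all these matrices and their differences. Regular vectors give a dense set of directions.

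For regular $v$, take $\rho=vv^\top$ and put $a_j=\lambda_{j1}v^\top G_jv$. By (3.3) and (3.6),
$${\sum}'\frac{\lambda_{1j}\lambda_{j1}}{1+a_j\tau}={\sum}'\frac{\hat\lambda_{1j}\hat\lambda_{j1}}{1+\hat a_j\tau}.$$
After relabeling, $\hat a_j=a_j$ and $\hat\lambda_{1j}\hat\lambda_{j1}=\lambda_{1j}\lambda_{j1}$. Regularity gives $\hat\lambda_{j1}\hat G_j=\lambda_{j1}G_j$. Rescale the second problem so that $\hat\lambda_{1j}=\lambda_{1j}$. Then
$$\hat\lambda_{j1}=\lambda_{j1},\qquad\hat G_j=G_j.$$
It remains to prove $\hat F=F$.

For every residue we now have $\hat p_j=p_j$. Thus $Z=\hat P-P$ has only nonnegative weights, and $Z_1=0$. With $M=(P+\hat P)/2$,
$$\dot Z+MGZ+ZGM=\hat{\mathcal L}Z+(\hat{\mathcal L}-\mathcal L)P+\hat H-H.$$
Put $\mathcal D_j=\hat{\mathcal A}_j-\mathcal A_j$, $d_{ji}=\hat\lambda_{ji}-\lambda_{ji}$ and $w_j=[Z_j]_0$. The part of weight $-1$ of this equation, together with (3.3), gives
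$$w_j'+p_jG_jw_j+w_jG_jp_j=\mathcal D_jp_j+{\sum_{i\ne j}}'d_{ji}p_i,\qquad{\sum}'\lambda_{1j}w_j=0.\tag{4.1}$$
These linear equations are regular at $\tau=0$, so the series $w_j$ converge near $0$.

*Step 2. The rates between hidden regimes.*

Let $\rho=vv^\top$ with $v$ regular, and put $\omega_j=1+a_j\tau$, so that $p_j=\lambda_{j1}\rho/\omega_j$. The operator
$$\mathcal K_jY=\frac{\rho G_jY+YG_j\rho}{v^\top G_jv}$$
is diagonalizable with eigenvalues in $\{0,1,2\}$. It satisfies $\mathcal K_j\rho=2\rho$, and its range is $\{v\xi^\top+\xi v^\top:\xi\in\mathbb R^n\}$. The differential equation in (4.1) reads
$$(\omega_j^{\mathcal K_j}w_j)'=\lambda_{j1}\omega_j^{\mathcal K_j-1}\mathcal D_j\rho+{\sum_{i\ne j}}'d_{ji}\lambda_{i1}\frac{\omega_j^2}{\omega_i}\rho.\tag{4.2}$$
Hence $w_j$ is a combination of $1$ and the functions $\log\omega_i$, with rational coefficients. These functions are linearly independent over the rational functions, since the $a_i$ are distinct and nonzero.

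Let $E_i$ be the component of $\mathcal D_i\rho$ in $\ker\mathcal K_i$, along the range of $\mathcal K_i$. The coefficient of $\log\omega_i$ in $\sum'\lambda_{1j}w_j$ is
$$\frac{\lambda_{i1}}{a_i}\Big(\lambda_{1i}E_i+{\sum_{j\ne i}}'\lambda_{1j}d_{ji}\frac{(1-a_j/a_i)^2}{\omega_j^2}\rho\Big).$$
It must vanish identically. Therefore $d_{ji}=0$ and $E_i=0$. In particular, the two generators coincide.

Since $E_j=0$, the polynomial $\xi^\top\mathcal D_j(vv^\top)\xi$ vanishes whenever $\xi^\top v=0$, first for regular $v$ and then for all $v$. It is therefore divisible by $\xi^\top v$. (For $n\ge2$, solve $\xi^\top v=0$ for $\xi_1$ and apply Gauss's lemma. For $n=1$ it is obvious.) The quotient is a bilinear form $2v^\top\Delta_j\xi$, and so
$$\mathcal D_jY=Y\Delta_j+\Delta_j^\top Y\quad\text{for all symmetric }Y.\tag{4.3}$$

*Step 3. There are symmetric matrices $\Sigma_j$ with $\Delta_j=G_j\Sigma_j$.*

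We first show that $\Delta_j^\top$ vanishes on $\ker G_j$. We may assume $r<n$. By (N3), the vectors of $\ker G_j$ that lie in none of the other kernels are dense in $\ker G_j$. Take such a $v$, with $v^\top G_1v=1$, and let $\rho=vv^\top$.

For $i\ne j$ we have $a_i>0$, so (4.2) holds for $w_i$, without the last sum. By (4.3), $\mathcal D_i\rho$ lies in the range of $\mathcal K_i$. Hence $w_i$ is a constant plus $\omega_i^{-\mathcal K_i}$ applied to a constant, and is bounded for $\tau\ge0$. By the constraint in (4.1), $w_j$ is bounded too. But $w_j'=\lambda_{j1}\mathcal D_j\rho$ is constant. Thus $\mathcal D_j\rho=0$, which means $\Delta_j^\top v=0$.

For the rest of the proof, take $\rho=G_1^+$. Diagonalizing $\rho^{1/2}G_j\rho^{1/2}$ and using (N3), we obtain
$$p_j(\tau)=\sum_{a=1}^r\frac{q_{ja}q_{ja}^\top}{\tau+\sigma_{ja}},\qquad q_{ja}^\top G_jq_{jb}=\delta_{ab},$$
where the $r(m_0-1)$ positive numbers $\sigma_{ja}$ are distinct. The $q_{ja}$, $a=1,\dots,r$, span the range of $\rho$, and
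$$\mathbb R^n=\operatorname{span}_a\{q_{ja}\}\oplus\ker G_j=\operatorname{span}_a\{G_jq_{ja}\}\oplus\ker\rho.\tag{4.4}$$
We shall use the following fact twice.

**(E)** *Suppose that, near $\tau=0$, $w_j'+p_jG_jw_j+w_jG_jp_j=g_j$, where $g_j$ is rational with finite poles only among those of $p_j$. If $\sum'\lambda_{1j}w_j$ is constant, then every $w_j$ is entire.*

Indeed, the $w_j$ continue along all paths that avoid the points $-\sigma_{ia}$, and the constraint persists. At $-\sigma_{ia}$, every branch of $w_j$ with $j\ne i$ is holomorphic, because its equation is regular there. By the constraint, so is the corresponding branch of $w_i$. The monodromy theorem gives (E).

Apply (E) to (4.1). Fix $j$ and suppress it. For $a\ne b$, the entire function $\varphi=q_a^\top GwGq_b$ satisfies
$$\big((\tau+\sigma_a)(\tau+\sigma_b)\varphi\big)'=(\tau+\sigma_b)\,q_a^\top\Delta Gq_b+(\tau+\sigma_a)\,q_b^\top\Delta Gq_a.$$
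Integrating from $-\sigma_a$ to $-\sigma_b$ gives $q_a^\top\Delta Gq_b=q_b^\top\Delta Gq_a$. The skew matrix $\Delta G-G\Delta^\top$ also annihilates $\ker G$, so it is zero by (4.4). Moreover $GG^+\Delta=\Delta$, because $\Delta^\top$ vanishes on $\ker G$. Hence
$$\Sigma=G^+\Delta+\Delta^\top G^+-G^+\Delta GG^+$$
is symmetric and satisfies $G\Sigma=\Delta$.

*Step 4. The vector fields coincide.*

Let $\Sigma$ now denote the tuple $(0,\Sigma_2,\dots,\Sigma_{m_0})$. By the previous steps, there is a constant $\Xi\in\mathbb S$ with
$$\hat F(Y+\Sigma)=F(Y)+\Xi\qquad\text{for all }Y\in\mathbb S.$$
Redefine $Z=\hat P-\Sigma-P$ and $M=P+Z/2$. Then $Z$ has nonnegative weights, $Z_1=0$, the sum $\sum'\lambda_{1j}Z_j$ is constant, and
$$\dot Z+MGZ+ZGM=\mathcal LZ+\Xi.\tag{4.5}$$
We claim that, for each $\kappa\ge0$, the part of $Z$ of weight $\kappa$ is $\Omega^\kappa t^\kappa$, with a constant tuple $\Omega^\kappa$ satisfying $\Omega^\kappa G=0$.

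Assume this for all smaller weights, and put $w_j=[Z_j]_\kappa$. The parts of smaller weight are annihilated by $G$ and by $\partial_\ell$. So the part of weight $\kappa-1$ of (4.5) is
$$w_j'+p_jG_jw_j+w_jG_jp_j=\gamma_j\tau^{\kappa-1},\tag{4.6}$$
with constant matrices $\gamma_j$. Here $\gamma_j=0$ if $\kappa=0$, and $w_j(0)=0$ if $\kappa\ge1$. By (E), each $w_j$ is entire.

Suppress $j$, and let $\varphi=\xi^\top wGq_b$, where either $\xi=Gq_a$ or $\xi\in\ker\rho$. Put $\chi=(\tau+\sigma_a)(\tau+\sigma_b)$ in the first case and $\chi=\tau+\sigma_b$ in the second. Then
$$(\chi\varphi)'=(\xi^\top\gamma Gq_b)\,\chi\,\tau^{\kappa-1}.$$
Let $\tau_0<0$ be the zero of $\chi$ nearest to $0$. If $\kappa\ge1$, then $\chi\varphi$ vanishes at $\tau_0$ and at $0$, while $\chi\tau^{\kappa-1}$ has no zero between them. Hence $\xi^\top\gamma Gq_b=0$. So for every $\kappa$ the function $\chi\varphi$ is constant, and it vanishes at $\tau_0$. Thus $\varphi=0$. The $Gq_b$ span the range of $G$, so (4.4) gives $wG=0$. Equation (4.6) now shows that $w$ is a constant times $\tau^\kappa$. This proves the claim.

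Consequently $Z$ is a power series in $t$ alone, with $ZG=0$ and $\dot Z=\mathcal LZ+\Xi$. The series $U=\dot Z$ satisfies
$$\dot U=\mathcal LU=\mathcal L_\infty U,\qquad U_1=0.$$
By (N1) and (N2), $\mathcal L_\infty$ has simple eigenvalues and no eigenvector with zero first component. Hence $U=0$. So $Z=\Omega^0$ and $\mathcal L\Omega^0+\Xi=0$. With $\Sigma^*=\Sigma+\Omega^0$, we get
$$\hat F(Y+\Sigma^*)=F(Y+\Omega^0)+\Xi=F(Y),\qquad\Sigma_1^*=0.$$

By Lemma 2.2, $\hat\Pi=\Pi+\Sigma^*$. Therefore the solutions of (2.1) starting at $0$ and at $-\Sigma^*$ both tend to $\Pi$, and both have first component $y$. Compare the coefficients $z_a(Y_a)_1$ of $e^{\mu_aT}$. Since $(Y_a)_1\ne0$, the two solutions have the same coordinates $z_a$, so they coincide. Hence $\Sigma^*=0$ and $\hat F=F$. ∎

We now remove the nondegeneracy assumption on the second problem.

**Theorem 4.2.** *Let $n,m\ge1$ and $m_0\ge2$. There is a nonzero polynomial in the data such that every problem in $\mathscr P_{m_0}$ outside its zero set has the following property. If a problem in $\mathscr P_{\hat m_0}$, with $\hat m_0\le m_0$, satisfies*
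$$\hat V_T(x,1)=V_T(x,1)\quad\text{for all }x\in\mathbb R^n\text{ and all }T\text{ in an interval of positive length},$$
*then $\hat m_0=m_0$ and the two problems are equivalent.*

*Proof.* The Taylor coefficients of $y$ at $0$ are polynomials in the coefficients of $F$. By Hilbert's basis theorem, the identity $y=\hat y$ is equivalent to the equality of a fixed finite number of them. By the Tarski–Seidenberg theorem, the set of problems without the stated property is semialgebraic. A null semialgebraic set lies in a proper algebraic set [2, Chapter 2]. So it suffices to prove the property almost everywhere.

By Propositions 2.4 and 2.5 and Theorem 4.1, it is enough to show that almost no problem in $\mathscr P_{m_0}$ shares its $y$ with a degenerate problem in $\mathscr P_{m_0}$.

Let $\mathcal T$ be the rational map on $\mathscr P_{m_0}$ given by those finitely many Taylor coefficients. Let $\Phi$ assign to a problem its vector field $F$, rescaled so that $\lambda_{1j}=1$ for all $j\ne1$. Nondegeneracy depends only on the value of $\Phi$. Let $k$ be the maximal rank of $d\mathcal T$. It is attained on an open set $\mathscr O$ of full measure. Cover $\mathscr O$ by countably many product charts $(\xi,\zeta)$, with connected factors, in which $\mathcal T$ is an embedding of the variable $\xi\in\mathbb R^k$ alone.

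In such a chart, for almost every $\xi$, almost every $\zeta$ gives a nondegenerate problem. By Theorem 4.1, $\Phi(\xi,\cdot)$ takes finitely many values on these $\zeta$. By continuity, $\Phi$ is independent of $\zeta$, first for these $\xi$ and then for all $\xi$. So degeneracy depends only on $\xi$, and occurs for a null set of $\xi$.

The semialgebraic set $\mathcal T(\mathscr P_{m_0}\setminus\mathscr O)$ has dimension less than $k$, since $d\mathcal T$ has rank less than $k$ on each stratum of $\mathscr P_{m_0}\setminus\mathscr O$. Thus the image under $\mathcal T$ of all degenerate problems has zero $k$-dimensional Hausdorff measure. In each chart, the preimage of such a set is Lebesgue null. ∎

**Corollary 4.3.** *For $m_0\ge2$ and every problem in $\mathscr P_{m_0}$ outside a proper algebraic set, no other generator satisfying (A1)–(A2) with the same $A,B,C,Q,S,R$ gives the same $y$.*

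*Proof.* Enlarge the exceptional set of Theorem 4.2 so that, outside it, the numbers $\operatorname{tr}(G_iH_i)$ are distinct. These numbers are invariant under (2.2), so the relabeling is trivial. Then $h_iH_i=H_i$ forces $h_i=1$. ∎

The following examples show the roles of the finite horizon, the control and genericity.

**Example 4.4.** Given any problem, take a nearby generator $(\hat\lambda_{ij})$ and put
$$\hat Q(i)=Q(i)+\sum_{j\in\mathcal M}(\lambda_{ij}-\hat\lambda_{ij})\Pi_j.$$
Then $\hat F(\Pi)=0$, with a Hurwitz linearization. By Lemma 2.2, the infinite-horizon values and feedbacks agree in all regimes.

**Example 4.5.** Let $n=1$, $B=0$ and $m_0\ge2$, so that (2.1) is $\dot P=\mathcal LP+H$. Replace $P_2$ by $P_2+\varepsilon P_1$. For small $\varepsilon$ this gives another problem with the same $y$, and
$$\hat\lambda_{12}=\lambda_{12},\qquad\hat\lambda_{21}=\lambda_{21}+\varepsilon(\mathcal A_1-\mathcal A_2)-\varepsilon^2\lambda_{12}.$$
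The rescaling invariant $\hat\lambda_{12}\hat\lambda_{21}$ takes a continuum of values. So infinitely many inequivalent problems share $y$.

**Example 4.6.** Let $n=m=2$ and $\mathcal M=\{1,2\}^2$. Each coordinate of the chain flips alone at rate $1-c$, and both flip together at rate $c\in(0,1)$. Take $A=C=S=0$, $B=R=I$ and $Q(i_1,i_2)=\operatorname{diag}(i_1,i_2)$. The problem splits into two scalar problems, each driven by a two-state chain with rate $1$. All value functions are therefore independent of $c$. However, the products $\lambda_{ij}\lambda_{ji}$ equal $(1-c)^2$ for four pairs and $c^2$ for two. Different values of $c$ thus give inequivalent problems, and the exceptional set in Theorem 4.2 cannot be dropped.

## 5. Concluding Remarks

For generic problems of the form (1.1), the exponentially small term in (1.2), observed in one regime, determines the coupled Riccati system up to equivalence, among problems of the same class with no more regimes. Some restriction on the second problem is necessary, since a regime can always be split into two identical copies.

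Three questions remain open. First, a control in the diffusion makes the Riccati equation rational and changes its singularities, and our proof does not cover that case. Second, a regime-independent $B$ of rank less than $n$ violates (N3), so Theorem 4.1 does not apply to it. Third, we have proved uniqueness only. Recovering exponents from sums of exponentials is notoriously ill-conditioned [8], as are inverse problems that rest on analytic continuation [6], and we give no stability estimate.
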